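# Kernel-Based Q-Learning with Continuous Doses: A Doubly Exponential Barrier and the Minimax Rate for Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many treatments, kernel-based Q-learning learns a $T$-stage dynamic treatment regime (DTR) at the rate of a single regression, and the horizon enters only the constant. We ask what remains of this guarantee when the treatment is a continuous dose. Suppose that the kernel is Lipschitz in the dose and the optimal Q-functions lie in a ball of its reproducing kernel Hilbert space. We prove that optimally tuned kernel-based Q-learning, distributed or not, has worst-case sample complexity $\epsilon^{-\Theta((3/2)^T)}$, which is doubly exponential in the horizon. This cost is avoidable: the minimax generalization error from $n$ trajectories is $n^{-1/(T+3)}$, up to a logarithmic factor. We also give a polynomial-time Q-learning algorithm with error $O(n^{-1/(8T)})$.

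**Keywords:** Q-learning, dynamic treatment regimes, continuous doses, kernel ridge regression, minimax rates

## 1. Introduction

Many treatments for chronic diseases are prescribed as a quantity. A dose of insulin or of a chemotherapeutic agent is revised at each visit according to the patient's response. A dynamic treatment regime (DTR) formalizes these revisions, and Q-learning estimates one from past records by a backward sequence of regressions (Murphy 2005, Zhao et al. 2009).

Wang, Wang, and Lin (2023), hereafter WWL, perform the regressions by kernel ridge regression (KRR) or its distributed version (DKRR). For finitely many treatments, they obtain the generalization error $n^{-r/(2r+s)}$, where $r$ measures regularity and $s$ measures capacity. Their second simulation, however, concerns a continuous dose, which they discretize into as many as 100 levels. Their constant diverges as this grid is refined. Three features make the limit difficult:

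- **Realizability.** Only the optimal Q-functions are assumed regular. The regression targets that the algorithm actually meets need not be.
- **Coverage.** Randomization covers the doses at each visit, but a narrow range of doses may lead to rarely observed states.
- **Maximization.** Least squares controls an error averaged over doses, whereas the preceding stage receives a maximum over doses.

### 1.1. Mathematical formulation of Q-learning with continuous doses

Fix $T\ge2$. At stage $t$, the state $s_t$ lies in a compact metric space and the dose $a_t$ lies in $[0,1]$. Write $h_t=(s_{1:t},a_{1:t-1})$ and $x_t=(h_t,a_t)$. The next state is drawn from an arbitrary transition kernel given $x_t$, and the reward $R_t$ is a function of $h_{t+1}$. Capital letters denote random variables. With $V^*_{T+1}=0$, set
$$Q_t^*(x)=E[R_t+V^*_{t+1}(H_{t+1})\mid X_t=x],\qquad V_t^*(h)=\max_aQ_t^*(h,a).$$
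The generalization error of a possibly randomized DTR $\pi$ is
$$\mathcal E(\pi)=E[V_1^*(S_1)]-E_\pi\sum_{t=1}^TR_t=\sum_{t=1}^TE_\pi\big[V_t^*(H_t)-Q_t^*(X_t)\big],\tag{1}$$
where the second equality follows by telescoping. The data $D$ consist of $n$ independent trajectories with law $P$, in which doses have conditional densities $p_t(a\mid h)$.

### 1.2. Problem setting

We keep the assumptions of WWL, read their overlap condition as a lower bound on the dose density, and require the kernel to be smooth in the dose.

**Problem 1.** How fast does kernel-based Q-learning converge under the best tuning?

**Problem 2.** How fast can any method converge?

**Problem 3.** Can a tractable algorithm come close to that rate?

### 1.3. Our contributions

Table 1 gives the answers in the basic case.

**Table 1.** Worst-case error for Lipschitz kernels and optimal Q-functions of bounded kernel norm.

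| Method | Generalization error | Result |
|---|---|---|
| KRR or DKRR, one parameter for all stages | does not vanish for $T\ge5$ | Theorem 2 |
| KRR or DKRR, best stagewise tuning | $n^{-\Theta((2/3)^T)}$ | Theorems 1 and 2 |
| Best possible | $n^{-1/(T+3)}$, up to a logarithm | Theorem 3 |
| Power-kernel regression (polynomial time) | $O(n^{-1/(8T)})$ | Theorem 4 |

- **Theoretical novelty.** Least-squares Q-learning loses a fixed fraction of its convergence exponent at each stage, and we determine that fraction. The loss occurs even with one correctly specified feature and uniformly randomized doses. We also determine the minimax exponent.
- **Methodological novelty.** We give two forms of backward induction that avoid the geometric loss. One attains the minimax exponent. The other solves one convex program per stage. Neither needs the dose densities.

Section 2 reviews related work, Section 3 describes the algorithms, and Section 4 states the results. The proofs are in the appendix.

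## 2. Related Work and Comparisons

Antos et al. (2007) analyzed fitted Q-iteration with continuous actions, using a lower bound on the action density and Lipschitz conditions in the action. Haußmann et al. (2026) derived minimax rates under smoothed coverage conditions, and Duan and Wainwright (2024) obtained fast rates under stability conditions. Lin et al. (2026) passed from errors on logged actions to errors on selected actions through a Hölder-type inequality. Their conditions on state transitions and Bellman targets ensure that the resulting loss is paid once. Kim and Wang (2026) gave minimax results for KRR with a single continuous treatment. The exponents in these results do not depend on the horizon. We place no conditions on the transitions or on the Bellman images of estimated functions, and the horizon then enters the exponent.

The instability of least-squares value iteration has been known since Tsitsiklis and Van Roy (1996). Under realizability, Wang, Foster, and Kakade (2021) and Jia et al. (2024) proved lower bounds for offline policy evaluation that are singly exponential in the horizon. Xie and Jiang (2021) obtained polynomial bounds when the transitions have bounded density relative to the data. We are not aware of an earlier doubly exponential lower bound for Q-learning, or of the minimax rate in our setting.

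The closest works are WWL and Amortila et al. (2024). From WWL we take the setting, the distributed algorithm, and the integral operator decomposition. Amortila et al. showed that least squares amplifies a uniform misspecification under covariate shift. For finite classes, they removed the amplification by disagreement-based regression. Our Theorem 2 compounds such an amplification in a correctly specified model, where the algorithm itself creates both the perturbation and the shift. Our minimax procedure uses their estimator, and Lemma 5 adapts their proof.

Three further ideas have precedents. Smoothed policies appear in Krishnamurthy et al. (2020). Jin et al. (2023) regularize different output resolutions differently. Testing residuals against polynomials of the hypotheses underlies low-degree multicalibration (Gopalan et al. 2022).

## 3. Kernel-Based Q-Learning for Continuous Doses

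Let $K=K_t$ be a Mercer kernel on the stage-$t$ inputs. Denote its reproducing kernel Hilbert space by $\mathcal H_{K,t}$, with norm $\|\cdot\|_K$, and put $K_x=K(x,\cdot)$. Each algorithm starts from $\hat Q_{T+1}=0$ and, for $t=T,\dots,1$, fits $\hat Q_t$ to the outputs
$$y_{i,t}=r_{i,t}+\max_a\hat Q_{t+1}(h_{i,t+1},a),$$
where $r_{i,t}$ is the observed reward.

The resulting DTR $\hat\pi^w$ draws its dose uniformly from an interval of length $w$ in $[0,1]$ that contains a maximizer of $\hat Q_t(h_t,\cdot)$. We allow $w>0$ because a single dose has probability zero in the data and may lead to unobserved states. The choice $w=0$ is the greedy rule, which all our lower bounds also cover.

**DKRR-DTR.** This is the algorithm of WWL. Partition $D$ into blocks $D_1,\dots,D_m$, independently of the observations, and set
$$\hat Q_t=\sum_{j=1}^m\frac{|D_j|}{n}\ \arg\min_{f\in\mathcal H_{K,t}}\Big\{\frac1{|D_j|}\sum_{i\in D_j}(y_{i,t}-f(x_{i,t}))^2+\lambda_t\|f\|_K^2\Big\}.$$
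The case $m=1$ is KRR-DTR.

For the other two algorithms, we rescale the kernels and rewards so that
$$|R_t|\le1,\quad\|Q_t^*\|_K\le1,\quad\|K_x\|_K\le1,\quad\|K_{(h,a)}-K_{(h,a')}\|_K\le|a-a'|.\tag{2}$$
This is possible under the assumptions of Section 4.

**MDR-DTR (multiresolution and disagreement regression).** This algorithm has four steps.

- *Division.* Form $2T$ disjoint folds of size $n_0=\lfloor n/(2T)\rfloor\ge3$. Put
$$w=(\log n_0/n_0)^{1/(T+3)},\qquad J=\lceil\log_2(1/w)\rceil,\qquad\eta_t=8\cdot6^{T-t}w.$$
- *Last stage.* For $0\le j\le J$, let $Q^{(j)}$ be the KRR fit on fold $2T$ with parameter $\lambda^{(j)}=2^{-3j/2}w^{T+1}$. Let $\Pi_j$ average a function over dyadic dose intervals of length $2^{-j}$, and put $\Psi_j=\Pi_j-\Pi_{j-1}$ with $\Pi_{-1}=0$. Define $\hat Q_T$ by clipping $\sum_{j=0}^J\Psi_jQ^{(j)}$ to $[-1,1]$.
- *Candidates.* For $t<T$, let $\mathcal F_t$ consist of the functions $w\sum_{l=1}^k\pm K_{x_l}$ of norm at most 2, where $0\le k\le w^{-2}$ and the $x_l$ are stage-$t$ inputs from fold $2t-1$.
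- *Selection.* With $\tau_t=5\eta_{t+1}$, choose $\hat Q_t\in\arg\min_{g\in\mathcal F_t}\max_{g'\in\mathcal F_t}\Gamma(g,g')$, where
$$\Gamma(g,g')=\frac1{n_0}\sum_{i\in\text{fold }2t}\mathbf 1\{|g-g'|(x_{i,t})>\tau_t\}\big[(y_{i,t}-g(x_{i,t}))^2-(y_{i,t}-g'(x_{i,t}))^2\big].$$

**PKR-DTR (power-kernel regression).** Let $q=2T$ and $w=n^{-1/(4T)}$. For $z\in\mathbb R^n$, define the seminorm
$$|z|_t=\frac1n\Big(\sum_{i,l=1}^nz_iz_lK(x_{i,t},x_{l,t})^{q-1}\Big)^{1/2}.$$
Let $\hat Q_t$ be the function $f$ in a solution, to additive accuracy $n^{-1/2}$, of
$$\min_{\|f\|_K\le1,\ \zeta\in\mathbb R^n}\ \frac1n\sum_{i=1}^n\zeta_i^q+\big|\big(y_{i,t}-f(x_{i,t})-\zeta_i\big)_{i\le n}\big|_t.\tag{3}$$
The slack $\zeta$ absorbs the error inherited from later stages, and the second term averages out the noise.

We may restrict $f$ to the span of the $K_{x_{i,t}}$. Since $(f,\zeta)=(0,0)$ has objective at most 2, we may also impose $\zeta_i^q\le2n$. Thus (3) is a convex program in $2n$ variables with polynomially bounded diameter and Lipschitz constant, and it can be solved in time polynomial in $n$ and $T$. For the maximizations over the dose, a grid of mesh $1/n$ suffices.

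## 4. Theoretical Behaviors

The first two assumptions concern the rewards and the randomization. All assumptions are imposed at every stage.

**Assumption 1.** $|R_t|\le M$.

**Assumption 2.** $p_t(a\mid h)\ge\mu^{-1}$ for all $h$ and all $a\in[0,1]$.

The next two are the regularity and capacity conditions used by WWL. Let $L_t=E[K_{X_t}\otimes K_{X_t}]$ be the integral operator on $\mathcal H_{K,t}$.

**Assumption 3.** For some $r\in[\frac12,1]$, $Q_t^*=L_t^{r-1/2}g_t$ with $\|g_t\|_K\le B$.

**Assumption 4.** For some $s\in(0,1]$, $\operatorname{Tr}(L_t(L_t+\lambda I)^{-1})\le C_0\lambda^{-s}$ for all $\lambda>0$.

For $r=1/2$, Assumption 3 says that $\|Q_t^*\|_K\le B$.

The last assumption links nearby doses. For $\beta\ge1$ and $\ell=\lceil\beta\rceil-1$, let $\|g\|_{C^\beta}$ be the maximum of $\|g\|_\infty,\dots,\|g^{(\ell)}\|_\infty$ and the $(\beta-\ell)$-Hölder constant of $g^{(\ell)}$.

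**Assumption 5.** For some $\beta\ge1$, $\|f(h,\cdot)\|_{C^\beta}\le\kappa\|f\|_K$ for all $f\in\mathcal H_{K,t}$ and all $h$.

It implies $\|K_x\|_K\le\kappa$ and $\|K_{(h,a)}-K_{(h,a')}\|_K\le\kappa|a-a'|$, and for $\beta=1$ it is equivalent to these two bounds. Put
$$\alpha=\frac1{2\beta+1},\qquad\theta=1-\frac{\alpha}{2r}.$$
In the basic case $r=1/2$, $\beta=1$, we have $\theta=2/3$.

**Theorem 1.** *Under Assumptions 1–5, let $\lambda_t=n^{-\theta^{T-t}/(2r+s)}$ for $0\le t\le T$. Suppose that $n\ge3$, the blocks have equal size, and $m\le c\,n\lambda_T/\log n$ for a sufficiently small $c=c(\kappa)>0$. Then, for every $w\in(0,1]$, DKRR-DTR satisfies*
$$E\,\mathcal E(\hat\pi^w)\le C\Big(w+\sum_{t=1}^Tw^{-(t-1)/2}\lambda_{t-1}^r\Big).\tag{4}$$
*In particular, $w=\lambda_1^\alpha$ gives*
$$E\,\mathcal E(\hat\pi^w)\le Cn^{-\alpha\theta^{T-1}/(2r+s)}.\tag{5}$$
*Here $C$ depends only on $T$ and the constants in the assumptions.*

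The exponent in (5) decays geometrically with $T$. The next theorem shows that this decay is real. For states $s_t=(b_t,v_t)\in[-1,1]\times[0,1]$, consider the rank-one kernel
$$K(x_t,x_t')=\phi(x_t)\phi(x_t'),\qquad\phi(x_t)=b_t+(v_t-a_t)_+^\beta.\tag{6}$$
It satisfies Assumption 5 with $\kappa$ depending only on $\beta$. It satisfies Assumption 4 with $C_0=4$ for every $s$ and every data distribution. Call a problem *admissible* if its doses are uniform and, for this kernel, Assumptions 1 and 3 hold with $M=4$ and $B=1$.

**Theorem 2.** *Let $r\in[\frac12,1]$ and $\beta\ge1$.*

*(i) For every $T\ge2$ and $n\ge1$, there is an admissible problem on which DKRR-DTR satisfies*
$$E\,\mathcal E(\hat\pi^w)\ge c_\theta\,n^{-\theta^T/2}$$
*for every partition, all $\lambda_1,\dots,\lambda_T\ge0$, and all $w\in[0,1]$. The constant $c_\theta>0$ depends only on $\theta$. For $m=1$, the bound also holds when the $\lambda_t$ and $w$ are chosen from the data.*

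*(ii) Let $T\ge2r(2\beta+1)+2$ and $\lambda_1=\dots=\lambda_T=\lambda\in(0,1]$. There is an admissible problem, depending on $\lambda$, on which $E\,\mathcal E(\hat\pi^w)\ge(6T+1)^{1-T}/8$ for all $n$, all partitions, and all $w\in[0,1]$.*

By part (i), error $\epsilon$ requires $n\ge(c_\theta/\epsilon)^{2\theta^{-T}}$. The exponents in Theorems 1 and 2(i) differ by a factor independent of $T$, so the base $\theta$ is sharp. In the basic case, letting $s\to0$ shows that the best worst-case exponent for kernel (6) is exactly $\frac12(2/3)^T$. Part (ii) shows that a common regularization parameter, as used by WWL, is no longer uniformly consistent.

The mechanism is visible in the basic case. Least squares can respond to a flat error of size $e$ with a Lipschitz spike of the same $L^2$ norm, which has width and height of order $e^{2/3}$. Maximization passes this height to the preceding stage as a new flat error.

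The barrier does not affect every kernel. A Gaussian kernel on a compact Euclidean domain satisfies Assumptions 4 and 5 for all $s$ and $\beta$. For it, (4) with $w=n^{-1/(T+1)}$ gives the rate $n^{-1/(T+1)+\delta}$ for every $\delta>0$. Our next result gives an exponent of this order for all the kernels considered.

**Theorem 3.** *(i) Under Assumption 2 and (2), for $n\ge6T$, MDR-DTR satisfies*
$$E\,\mathcal E(\hat\pi^w)\le C(T,\mu)\,(\log n/n)^{1/(T+3)}.$$

*(ii) For every $n$, there are a kernel and a finite family of problems such that every learning method has*
$$E\,\mathcal E(\hat\pi)\ge\tfrac1{23}\,n^{-1/(T+3)}$$
*on some member of the family. These problems satisfy Assumptions 1–5 with $r=1/2$, $M=\mu=B=\kappa=1$, and $C_0=2$, for every $\beta\ge1$ and every $s\in[2/(T+1),1]$.*

Thus, for $r=1/2$ and $s\ge2/(T+1)$, the minimax exponent is $1/(T+3)$, whatever the smoothness $\beta$. As in WWL, the bounds are uniform over the state dimension, and the example in part (ii) has dimension growing with $n$.

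In the basic case, DKRR-DTR is polynomially suboptimal for every $T\ge3$. With six stages it needs order $\epsilon^{-22.7}$ trajectories or more, whereas order $\epsilon^{-9}\log(1/\epsilon)$ suffice.

MDR-DTR enumerates a large candidate set. The last theorem shows that tractability costs at most a constant factor in the exponent.

**Theorem 4.** *Under Assumption 2 and (2), PKR-DTR satisfies*
$$E\,\mathcal E(\hat\pi^w)\le C\,4^T\sqrt\mu\;n^{-1/(8T)},$$
*where $C$ is an absolute constant.*

## 5. Conclusion

With continuous doses, an optimal regression method need not give a good Q-learning algorithm. The worst-case exponent of KRR decays geometrically with the horizon, whereas the minimax exponent is $1/(T+3)$, and convex programming attains the same order.

Our lower bound for KRR concerns kernel (6), and we have not determined whether Matérn kernels attain it. Also open are the minimax exponent for $r>1/2$ and the attainability of $1/(T+3)$ in polynomial time. The proposed algorithms have not been tested numerically.

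## Appendix. Proofs

### A.1. Error decomposition

Write $\|\cdot\|_q$ and $\|\cdot\|_{q,D}$ for the $L^q$ norms under $P$ and under the empirical distribution. Put
$$\Delta_t=\hat Q_t-Q_t^*,\qquad G_t(h)=\sup_a|\Delta_t(h,a)|,\qquad G_{T+1}=0.$$
The outputs decompose as
$$y_{i,t}=Q_t^*(x_{i,t})+\varepsilon_{i,t}+u_{i,t},\qquad|u_{i,t}|\le G_{t+1}(h_{i,t+1}).\tag{7}$$
Here $\varepsilon_{i,t}=r_{i,t}+V^*_{t+1}(h_{i,t+1})-Q_t^*(x_{i,t})$ is bounded, depends only on trajectory $i$, and is centered given $x_{i,t}$. The term $u_{i,t}$ may depend on all the data.

**Lemma 1.** *For $w\in(0,1]$, $q\ge1$, and any $\eta_t\ge0$,*
$$\mathcal E(\hat\pi^w)\le\sum_{t=1}^T\Big(\kappa\|Q_t^*\|_Kw+2\eta_t+2(\mu/w)^{(t-1)/q}\|(G_t-\eta_t)_+\|_q\Big).$$

**Proof.** A maximizer of $\hat Q_t(h,\cdot)$ loses at most $2G_t(h)$ in $Q_t^*$. Moving it by $w$ loses at most a further $\kappa\|Q_t^*\|_Kw$. By Assumption 2, the law of $H_t$ under $\hat\pi^w$ has density at most $(\mu/w)^{t-1}$ relative to its law under $P$. The claim follows from (1) and Jensen's inequality. $\square$

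**Lemma 2.** *Let $g:[0,1]\to\mathbb R$ and $w\in(0,1]$.*

*(a) If $g$ is $L$-Lipschitz, $\tau\ge0$, and $q\ge1$, then*
$$(\|g\|_\infty-\tau-Lw)_+^q\le w^{-1}\int_0^1(|g|-\tau)_+^q\,da.$$

*(b) $\|g\|_\infty^2\le C_\beta\big(w^{-1}\int_0^1g^2\,da+w^{2\beta}\|g\|_{C^\beta}^2\big)$.*

**Proof.** Take an interval $I$ of length $w$ containing a maximizer of $|g|$. In (a), $|g|\ge\|g\|_\infty-Lw$ on $I$. In (b), $g$ is within $w^\beta\|g\|_{C^\beta}$ on $I$ of a Taylor polynomial $\tilde g$ of degree $\ell$. Equivalence of norms on polynomials, after rescaling $I$, gives $\sup_I\tilde g^2\le C_\ell w^{-1}\int_I\tilde g^2$. $\square$

**Lemma 3.** *Let $Z_1,\dots,Z_k$ be i.i.d. positive operators on a separable Hilbert space, with trace at most $\kappa^2$, mean $Z$, and average $\hat Z$. For $\lambda>0$ and absolute constants $c,C$, with probability at least $1-C(1+\kappa^2/\lambda)e^{-ck\lambda/\kappa^2}$,*
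$$\tfrac12(Z+\lambda I)\preceq\hat Z+\lambda I\preceq2(Z+\lambda I).$$

This is the operator Bernstein inequality with intrinsic dimension (Minsker 2017; Tropp 2015, Chapter 7), applied to $(Z+\lambda I)^{-1/2}(Z_i-Z)(Z+\lambda I)^{-1/2}$. These operators have norm at most $\kappa^2/\lambda$ and second moment at most $(\kappa^2/\lambda)Z(Z+\lambda I)^{-1}$.

### A.2. Generalization error of DKRR-DTR

**Proof of Theorem 1.** Put $\|f\|_{\lambda_t}=\|(L_t+\lambda_tI)^{1/2}f\|_K$. Let $L_{j,t}$ be the empirical version of $L_t$ on $D_j$. Define
$$W_t=E\int_0^1K_{(H_t,a)}\otimes K_{(H_t,a)}\,da\preceq\mu L_t,$$
and let $\hat W_t$ be its empirical version on $D$.

Let $\Omega_{j,t}$ be the event $L_t+\lambda_tI\preceq2(L_{j,t}+\lambda_tI)$. Let $\Omega$ be the intersection of all these events and the events $\hat W_t\preceq2(W_t+\lambda_tI)$. Since $\lambda_t\ge\lambda_T\ge1/n$, Lemma 3 and the condition on $m$ give $P(\Omega^c)\le C/n$.

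Lemma 2(b) with width $\lambda_t^\alpha$ gives
$$G_t(h)^2\le C\lambda_t^{-\alpha}\Big(\int_0^1\Delta_t(h,a)^2da+\lambda_t\|\Delta_t\|_K^2\Big).$$
Hence, on $\Omega$,
$$\|G_t\|_2+\|G_t\|_{2,D}\le C\lambda_t^{-\alpha/2}\|\Delta_t\|_{\lambda_t}.\tag{8}$$
By (7),
$$\Delta_t=\frac1m\sum_{j=1}^m(L_{j,t}+\lambda_tI)^{-1}\Big(-\lambda_tQ_t^*+\frac mn\sum_{i\in D_j}(\varepsilon_{i,t}+u_{i,t})K_{x_{i,t}}\Big).$$
We bound the three contributions in $\|\cdot\|_{\lambda_t}$ on $\Omega$.

*Approximation error.* The contribution of $-\lambda_tQ_t^*$ is at most
$$2\lambda_t\|(L_t+\lambda_tI)^{-1/2}L_t^{r-1/2}g_t\|_K\le2B\lambda_t^r.$$

*Sample error.* Put $\xi_j=\mathbf 1_{\Omega_{j,t}}(L_{j,t}+\lambda_tI)^{-1}\frac mn\sum_{i\in D_j}\varepsilon_{i,t}K_{x_{i,t}}$. The event $\Omega_{j,t}$ depends only on the stage-$t$ inputs of block $j$, so the $\xi_j$ are independent and centered. Moreover,
$$E\|\xi_j\|_{\lambda_t}^2\le\frac{4m}nE\|\varepsilon_{1,t}(L_t+\lambda_tI)^{-1/2}K_{x_{1,t}}\|_K^2\le\frac{Cm}n\lambda_t^{-s}.$$
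Therefore $E\|m^{-1}\sum_j\xi_j\|_{\lambda_t}^2\le C\lambda_t^{-s}/n\le C\lambda_t^{2r}$.

*Multi-stage error.* For any numbers $u_i$,
$$\Big\|(L_{j,t}+\lambda_tI)^{-1/2}\frac mn\sum_{i\in D_j}u_iK_{x_{i,t}}\Big\|_K^2\le\frac mn\sum_{i\in D_j}u_i^2.$$
This inequality is deterministic, so it allows reuse of the trajectories across stages. The contribution of the $u_{i,t}$ is thus at most $\sqrt2\|G_{t+1}\|_{2,D}$.

The schedule satisfies $\lambda_t^{r-\alpha/2}=\lambda_{t-1}^r$. Backward induction with (8) now gives
$$E[\mathbf 1_\Omega\|\Delta_t\|_{\lambda_t}]\le C\lambda_t^r,\qquad E[\mathbf 1_\Omega(\|G_t\|_2+\|G_t\|_{2,D})]\le C\lambda_{t-1}^r.$$
Lemma 1 with $q=2$ and $\eta_t=0$, together with $\mathcal E\le2TM$ on $\Omega^c$, proves (4).

For $w=\lambda_1^\alpha$ and $t\ge1$, we have $w^{-1/2}\lambda_t^r\le\lambda_{t-1}^r$, because $\lambda_t\le\lambda_1$. Each summand in (4) is therefore at most $\lambda_0^r=\lambda_1^{r-\alpha/2}$. This is at most $w$, since $r\ge3\alpha/2$, and (5) follows. $\square$

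### A.3. Lower bounds for DKRR-DTR

All our examples prescribe the optimal Q-functions in the same way. Given $f_1,\dots,f_T$, choose rewards with
$$R_t=f_t(x_t)-\max_af_{t+1}(h_{t+1},a)\quad(t<T),\qquad E[R_T\mid X_T]=f_T(X_T).\tag{9}$$
Backward induction gives $Q_t^*=f_t$. A random final reward is recorded in $s_{T+1}$.

**Proof of Theorem 2.** The states $(b_t,v_t)$ will be deterministic, so $V_t^*$ and $\hat V_t=\max_a\hat Q_t$ are numbers. Write $\phi_t(a)=b_t+(v_t-a)_+^\beta$ and take $f_t=c_t\phi$ with $|c_t|\le1$. The rewards will be bounded by 4.

Let $\mathbb E_j$ denote the average over $D_j$, and put $F_{j,t}=\mathbb E_j\phi_t^2$ and $F_t=\sum_j|D_j|F_{j,t}/n$. Then $\hat Q_t=\hat c_t\phi$, where
$$\hat c_t=\sum_j\frac{|D_j|}n\,\frac{\mathbb E_j[\phi_ty_t]}{F_{j,t}+\lambda_t}.\tag{10}$$

We use two facts. First, if $0<b_t\le1$ and $v_t=b_t^{2\alpha}$, then $\int_0^1(v_t-a)_+^{2\beta}da\le b_t^2/3$, so
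$$\phi_t\ge b_t,\qquad v_t^\beta=b_t^{1-\alpha},\qquad b_t^2\le EF_t\le3b_t^2.\tag{11}$$
The only eigenvalue of $L_t$ is $EF_t$. Hence Assumption 3 holds with $B=1$ whenever $|c_t|\le b_t^{2r-1}$.

Second, if $c_1>0>\hat c_1$, the maximizers of $\hat Q_1$ lie in $[v_1,1]$. On any interval containing one of them, $(v_1-a)_+^\beta$ has mean at most $v_1^\beta/(\beta+1)$. By (1),
$$\mathcal E(\hat\pi^w)\ge c_1v_1^\beta/2\quad\text{for every }w\in[0,1].\tag{12}$$

*Part (i).* Put $\Lambda_t=24\cdot2^t$, $z_T=1/(8\sqrt n)$, and $z_t=z_{t+1}^\theta/\Lambda_t$ for $t<T$. Choose
$$b_t=z_t^{1/(2r)},\qquad v_t=b_t^{2\alpha},\qquad c_t=b_t^{2r-1}.$$
Then $c_tb_t=z_t$ and $V_t^*\ge c_tv_t^\beta=z_t^\theta$. Let $R_T\in\{-2,2\}$ have conditional mean $f_T$.

If the final rewards had independent fair signs, symmetry in (10) would give $P(\hat c_T\le0)\ge1/2$. The Kullback–Leibler divergence of the actual law from that law is at most $nE(f_T/2)^2\le3/256$. Pinsker's inequality therefore gives $P(\hat c_T\le0)\ge3/8$. By (11) and Markov's inequality, the event
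$$\{\hat c_T\le0\}\cap\{F_t<\Lambda_tb_t^2\text{ for all }t<T\}$$
has probability at least $3/8-\sum_{t\ge1}3/\Lambda_t=1/4$.

On this event, suppose that $\hat c_{t+1}\le0$. Then $\hat V_{t+1}\le0$, while $V^*_{t+1}\ge\Lambda_tc_tb_t$. Thus
$$y_{i,t}=c_t\phi_t(a_{i,t})-V^*_{t+1}+\hat V_{t+1}\le c_t\big(\phi_t(a_{i,t})-\Lambda_tb_t\big).$$
Using $\phi_t\ge b_t$ and the concavity of $F\mapsto(F-\Lambda_tb_t^2)/(F+\lambda_t)$, we obtain
$$\hat c_t\le c_t\sum_j\frac{|D_j|}n\frac{F_{j,t}-\Lambda_tb_t^2}{F_{j,t}+\lambda_t}\le c_t\frac{F_t-\Lambda_tb_t^2}{F_t+\lambda_t}<0.$$
By induction $\hat c_1<0$, and (12) yields
$$E\,\mathcal E(\hat\pi^w)\ge\frac{z_1^\theta}8\ge\frac1{64}\Big(\prod_{t\ge1}\Lambda_t^{-\theta^t}\Big)n^{-\theta^T/2}.$$
The infinite product is positive. For $m=1$, the event above does not depend on any tuning parameter, which proves the last assertion of part (i).

*Part (ii).* Put $b=\sqrt\lambda$ and $\gamma=(6T+1)^{1-T}$. For $t\ge2$, use the state $(b,b^{2\alpha})$. Let $c_T=-b^{2r-1}$ with $R_T=f_T$, and let $c_t=0$ for $1<t<T$. At stage 1, use the state $(-1,1)$ and $c_1=\gamma/2$. Since $-1\le\phi_1(a)\le-a$, the eigenvalue of $L_1$ is at least $1/3$, and the problem is admissible.

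With probability at least $1/2$, $F_t\le6Tb^2$ for all $t\ge2$. Work on this event and put $d_t=\hat V_t-V_t^*$. By (10) and Jensen's inequality, $c_T\frac{6T}{6T+1}\le\hat c_T\le0$. Hence
$$d_T=(\hat c_T-c_T)b\ge\frac{b^{2r}}{6T+1}.$$
For $1<t<T$, all outputs equal $d_{t+1}$, which is positive by induction. Jensen's inequality gives $\hat c_t\ge d_{t+1}b/(F_t+\lambda)$, so
$$d_t\ge\hat c_tb^{1-\alpha}\ge\frac{b^{-\alpha}d_{t+1}}{6T+1}.$$
Since $(T-2)\alpha\ge2r$, we get $d_2\ge\gamma$. All stage-1 outputs are therefore positive, while $\phi_1<0$ almost surely. Thus $\hat c_1<0$, and (12) gives $\mathcal E\ge\gamma/4$ on the event. $\square$

### A.4. The minimax rate

For MDR-DTR, we track only the part of the error above the threshold $\eta_t$:
$$e_t^2=E\|(G_t-\eta_t)_+\|_2^2.$$
Constants in this subsection depend only on $T$ and $\mu$. Recall that $\log n_0/n_0=w^{T+3}$.

**Lemma 4.** $e_T^2\le Cw^{T+1}$.

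**Proof.** Let $\hat L$ be the empirical operator on fold $2T$. Then $Q^{(j)}=Q_T^*+B_j+N_j$, where
$$B_j=-\lambda^{(j)}(\hat L+\lambda^{(j)}I)^{-1}Q_T^*,\qquad N_j=(\hat L+\lambda^{(j)}I)^{-1}\frac1{n_0}\sum_i\varepsilon_{i,T}K_{x_{i,T}}.$$
Put $z_j=2^{-j/4}w$. We have $|\Pi_JQ_T^*-Q_T^*|\le w$ and $\sum_jz_j\le7w$, and clipping does not increase the error. Therefore
$$(G_T-8w)_+\le\sum_{j=0}^J\sup_a|\Psi_jB_j|+\sum_{j=0}^J\big(\sup_a|\Psi_jN_j|-z_j\big)_+.\tag{13}$$

Since $n_0\lambda^{(J)}\ge w^{-1/2}(\log n_0)/3$, Lemma 3 shows that $L_T+\lambda^{(j)}I\preceq2(\hat L+\lambda^{(j)}I)$ for all $j$, outside an event of probability $C/n_0$. This exceptional event contributes at most $C/n_0$ to $e_T^2$, because $G_T\le2$. Outside it, $\|B_j\|_2^2\le2\lambda^{(j)}$.

The operator $\Psi_j$ is an orthogonal projection in $L^2[0,1]$, and functions in its range are constant on dyadic intervals of length $2^{-j}$. Thus
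$$\big\|\sup_a|\Psi_jB_j|\big\|_2^2\le2^j\mu\|B_j\|_2^2\le2\mu\,2^{-j/2}w^{T+1}.$$
The first sum in (13) consequently has norm at most $Cw^{(T+1)/2}$.

For the second sum, fix $(h,a)$ and condition on the inputs. By (2), the functional $f\mapsto\Psi_jf(h,a)$ has a representer $\Phi$ with $\|\Phi\|_K\le2^{-j}$. Hence $\Psi_jN_j(h,a)$ is a weighted sum of the $\varepsilon_{i,T}$, whose squared weights add up to
$$\frac1{n_0}\|\hat L^{1/2}(\hat L+\lambda^{(j)}I)^{-1}\Phi\|_K^2\le\frac{4^{-j}}{4n_0\lambda^{(j)}}=\frac{z_j^2}{4\log n_0}.$$
Each $\varepsilon_{i,T}$ ranges over an interval of length 2, so Hoeffding's inequality gives
$$P(|\Psi_jN_j(h,a)|>z)\le2n_0^{-2z^2/z_j^2}.$$
Integrating, $E(|\Psi_jN_j(h,a)|-z_j)_+^2\le z_j^2/n_0^2$. For fixed $h$, the function $\Psi_jN_j(h,\cdot)$ has $2^j$ constant pieces. The second sum in (13) therefore has root mean square at most $\sum_{j\le J}2^{j/2}z_j/n_0\le C/n_0$. As $1/n_0\le w^{T+1}$, the lemma follows. $\square$

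**Lemma 5.** *For $t<T$, $e_t^2\le Cw^{-1}(e_{t+1}^2+w^{T+1})$.*

**Proof.** We first find a good candidate by the classical perceptron argument. Let $x_1,\dots,x_{n_0}$ be the stage-$t$ inputs of fold $2t-1$, and put $g^{(0)}=0$. If $|g^{(i-1)}-Q_t^*|(x_i)>w$, set
$$g^{(i)}=g^{(i-1)}-w\operatorname{sign}\big((g^{(i-1)}-Q_t^*)(x_i)\big)K_{x_i}.$$
Otherwise set $g^{(i)}=g^{(i-1)}$.

Each update lowers $\|g^{(i)}-Q_t^*\|_K^2$ by at least $w^2$. There are thus at most $w^{-2}$ updates, and every iterate belongs to $\mathcal F_t$. Let $g^*\in\mathcal F_t$ minimize the $P$-probability of $U=\{x:|g^*-Q_t^*|(x)>w\}$. Since $x_i$ is independent of $g^{(i-1)}$, the expected number of updates is at least $n_0E\,P(U)$. Hence
$$E\,P(U)\le(n_0w^2)^{-1}\le w^{T+1}.$$

Now condition on all folds other than $2t$. Write $\tau=\tau_t$ and let $\bar y(x)$ be the conditional mean of an output given its input. Since $\eta_{t+1}+w\le\tau/4$, (7) gives $|\bar y-g^*|\le\tau/4+\chi$, where
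$$\chi=E[(G_{t+1}(H_{t+1})-\eta_{t+1})_+\mid X_t]+3\cdot\mathbf 1_U.$$
Averaged over the conditioned folds, $E\|\chi\|_2^2\le C(e_{t+1}^2+w^{T+1})$.

For $g\in\mathcal F_t$, put $d_g=(g-g^*)\mathbf 1\{|g-g^*|>\tau\}$. A summand of $\Gamma(g,g^*)$ equals
$$d_g(g+g^*-2y)=d_g^2-2d_g(y-g^*).$$
Its absolute value is at most $10|d_g|\le40$. Since $\tau|d_g|\le d_g^2$, its mean is at least
$$\tfrac12\|d_g\|_2^2-2\|d_g\|_2\|\chi\|_2\ge\tfrac14\|d_g\|_2^2-4\|\chi\|_2^2.$$
Also, $\log|\mathcal F_t|\le w^{-2}\log(2n_0+1)$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n_0$,
$$\Gamma(g,g^*)\ge\tfrac18\|d_g\|_2^2-\rho\quad\text{for all }g\in\mathcal F_t,\qquad\rho=4\|\chi\|_2^2+Cw^{T+1}.$$
By antisymmetry, $\max_g\Gamma(g^*,g)\le\rho$. The selection rule then gives $\Gamma(\hat Q_t,g^*)\le\rho$, and so $\|d_{\hat Q_t}\|_2^2\le16\rho$. On the exceptional event, $|d_{\hat Q_t}|\le4$.

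Since $(|\Delta_t|-\tau-w)_+\le|d_{\hat Q_t}|+3\cdot\mathbf 1_U$, we obtain
$$E\|(|\Delta_t|-\tau-w)_+\|_2^2\le C(e_{t+1}^2+w^{T+1}).$$
Finally, $\Delta_t$ is 3-Lipschitz in the dose and $\tau+4w\le\eta_t$. Lemma 2(a) and Assumption 2 complete the proof. $\square$

**Proof of Theorem 3.** *Part (i).* Lemmas 4 and 5 give $e_t^2\le Cw^{t+1}$. Hence $w^{-(t-1)/2}e_t\le Cw$, and Lemma 1 with $q=2$ gives $E\,\mathcal E\le Cw$.

*Part (ii).* Put $N=\lceil n^{2/(T+3)}\rceil$ and $v=N^{-1/2}$. The states are the origin and the unit vectors $\mathbf e_1,\dots,\mathbf e_N$ of $\mathbb R^N$. Doses are uniform, and
$$K(x_t,x_t')=\tfrac12\langle s_t,s_t'\rangle(1+a_ta_t').$$
Start at $\mathbf e_1$. At a stage $t<T$, the next state is $0$ unless $s_t=\mathbf e_1$ and $a_t\ge1-v$. In that case it is $\mathbf e_1$ if $t<T-1$, and it is uniform on $\{\mathbf e_1,\dots,\mathbf e_N\}$ if $t=T-1$.

For $\omega\in\{-1,1\}^N$, apply (9) with $R_T\in\{-1,1\}$ and
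$$f_t=\tfrac14\langle s_t,\mathbf e_1\rangle a_t\quad(t<T),\qquad f_T=\tfrac v4\langle s_T,\omega\rangle(2a_T-1).$$
Since $\max_af_T=\frac v4\mathbf 1\{s_T\ne0\}$, only the law of the final reward depends on $\omega$.

We check the assumptions. Functions in $\mathcal H_{K,t}$ are affine in the dose, and Assumption 5 holds with $\kappa=1$ for every $\beta$. Also $\|f_t\|_K^2\le5/8$. For $t<T$, $L_t$ has at most two nonzero eigenvalues, each at most 1. The operator $L_T$ has at most $2N$, each at most $v^{T-1}/N=v^{T+1}$. Since $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^s$, Assumption 4 holds with $C_0=2$ when $s(T+1)\ge2$.

For a DTR $\pi$, let $\varrho=P_\pi(S_T\ne0)$ and $z_k=E_\pi[2A_T-1\mid S_T=\mathbf e_k]$, with $z_k=0$ if $\varrho=0$. For fixed $\pi$, these numbers do not depend on $\omega$. A move from $\mathbf e_1$ to $0$ loses at least $v/4$ in (1). Therefore
$$\mathcal E(\pi)\ge\frac v4\Big(1-\varrho+\frac\varrho N\sum_k(1-\omega_kz_k)\Big)\ge\frac v{8N}\sum_k(1-\omega_kz_k).$$

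We finish by Assouad's argument. Two sign variables with means $\nu$ and $-\nu$, where $|\nu|\le1/4$, have divergence at most $3\nu^2$. Flipping $\omega_k$ thus changes the law of the data by divergence at most
$$n\cdot\frac{v^{T-1}}N\cdot\frac{3v^2}{16}=\frac3{16}nv^{T+3}\le\frac3{16},$$
and hence by total variation less than $1/2$. For uniform $\omega$ and any learned DTR, this gives $E[\omega_kz_k]\le1/2$. The average error is at least $v/16\ge n^{-1/(T+3)}/23$. $\square$

### A.5. Generalization error of PKR-DTR

**Proof of Theorem 4.** In the tensor powers of $\mathcal H_{K,t}$, we have $f(x)^k=\langle f^{\otimes k},K_x^{\otimes k}\rangle$ and $|z|_t=\|n^{-1}\sum_iz_iK_{x_{i,t}}^{\otimes(q-1)}\|$. Consequently,
$$\Big|\frac1n\sum_iz_if(x_{i,t})^{q-1}\Big|\le|z|_t\,\|f\|_K^{q-1}.\tag{14}$$
With $\mathbb E_D$ denoting the empirical mean, define $\delta>0$ by
$$\delta^q=n^{-1/2}+\sum_{t=1}^T\Big(|\varepsilon_{\cdot,t}|_t+\big\|(\mathbb E_D-E)K_{X_t}^{\otimes q}\big\|+\Big\|(\mathbb E_D-E)\int_0^1K_{(H_t,a)}^{\otimes q}\,da\Big\|\Big).$$
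Each random term is the norm of an average of independent centered vectors in a Hilbert space, and $|\varepsilon_{i,t}|\le3$. Computing second moments gives $E\delta^q\le6Tn^{-1/2}$. Hence $E\delta\le(6T)^{1/(2T)}w\le2w$.

The pair $(Q_t^*,u_{\cdot,t})$ is feasible in (3). By (7), the returned pair $(\hat Q_t,\hat\zeta)$ therefore has objective at most $\rho^q$, where $\rho=\|G_{t+1}\|_{q,D}+\delta$. If $\hat z$ is its residual vector, then
$$\Delta_t(x_{i,t})=(u_{i,t}-\hat\zeta_i)+(\varepsilon_{i,t}-\hat z_i).$$
Multiply by $\Delta_t(x_{i,t})^{q-1}$ and average. Since $q$ is even and $\|\Delta_t\|_K\le2$, Hölder's inequality and (14) give
$$\|\Delta_t\|_{q,D}^q\le2\rho\|\Delta_t\|_{q,D}^{q-1}+(2\rho)^q.$$
The inequality $x^q\le x^{q-1}+1$ forces $x\le2$, so $\|\Delta_t\|_{q,D}\le4\rho$.

Put $I_t(h)=(\int_0^1\Delta_t(h,a)^qda)^{1/q}$. The definition of $\delta$ and Assumption 2 yield
$$\|\Delta_t\|_q\le\|\Delta_t\|_{q,D}+2\delta,\qquad\|I_t\|_q\le\mu^{1/q}\|\Delta_t\|_q,\qquad\|I_t\|_{q,D}\le\|I_t\|_q+2\delta.$$
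By Lemma 2(a), $G_t\le2w+w^{-1/q}I_t$. Writing $A=(\mu/w)^{1/q}\ge1$ and $\gamma_t=\max\{\|G_t\|_q,\|G_t\|_{q,D}\}$, we obtain
$$\gamma_t\le2w+8A\delta+4A\gamma_{t+1},\qquad\gamma_{T+1}=0.$$
It follows that $A^{t-1}\gamma_t\le C4^{T-t}A^T(w+\delta)$. Since $A^T=\sqrt{\mu/w}$, Lemma 1 with $\eta_t=0$ gives
$$E\,\mathcal E(\hat\pi^w)\le C4^T\sqrt{\mu w}=C4^T\sqrt\mu\;n^{-1/(8T)}.$$
Maximizing on a dose grid of mesh $1/n$ adds at most $1/n\le w\le\delta$ to each $|u_{i,t}|$ and to each term in Lemma 1. This changes only the absolute constant. $\square$
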